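# Limits of Posterior Interval Estimation from Marginal Subset Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior interval estimation algorithm of Li, Srivastava and Dunson splits $n$ observations into $K$ subsets of equal size $m$, raises each subset likelihood to the power $K$, and averages the quantiles of the marginal posteriors of a scalar parameter. We ask how much any other use of these $K$ marginal posteriors could gain as $K,m\to\infty$. For every $c<1$ we construct an analytic model of fixed dimension in which every rule has Wasserstein error at least of order $1/m$ whenever $K\le n^c$. The rule may know the model and the marginal posteriors exactly, and the true parameter is drawn from the prior. Quantile averaging attains this order. In these models, error $o_p(n^{-1/2})$ is attainable if and only if $K=o(n^{1/2})$. When $m^q\ll K\ll m^{q+1}$ for a positive integer $q$, the best worst-case gain over averaging tends to the factor $2q^2$ as the dimension of our model increases. A compact version of the model satisfies all the assumptions of Li, Srivastava and Dunson, and obeys the $1/m$ lower bound for rules that use $e^{o(n)}$ independent draws from each marginal posterior.

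Key words: Credible interval; Divide and conquer; Lower bound; Moment matching; Nuisance parameter; Wasserstein barycenter.

## 1 Introduction

We study the limits of parallel Bayesian computation when each machine reports only the posterior of the quantity of interest. Li, Srivastava and Dunson [1] showed that such reports can be combined by averaging quantiles. Under regularity conditions, the result is within $o_p(m^{-1/2})$ of the overall posterior in Wasserstein distance, for any number of subsets. Credible intervals have length of order $n^{-1/2}$, so reproducing them requires error $o_p(n^{-1/2})$. That rate is obtained in [1] when the maximum likelihood estimator is unbiased.

The difficulty with averaging is well understood. Subset estimators have bias of order $1/m$, which averaging does not reduce [2, 3, 4]. Adding profile likelihoods across many strata has the same defect [5, 6]. These results concern particular combination rules. A marginal posterior is an entire curve, and a large collection of such curves might reveal its own bias, especially to someone who knows the model. Without nuisance parameters the curves do determine the overall posterior exactly.

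Existing remedies use other information, such as local resampling, local bias estimates or gradients [2, 7, 8]. Existing lower bounds for arbitrary rules do not settle whether this is necessary. Those in [9] restrict the number of bits sent, whereas we allow infinite precision. The closest result is that of Liu and Ihler [10], who treat arbitrary functions of the complete vectors of subset maximum likelihood estimates, for fixed $K$. Their optimal error has order $K^{1/2}/n$, which is negligible on the posterior scale.

In this article, we construct models in which the marginal posteriors do not contain the information needed to remove the bias. Our lower bound covers every rule based on the marginal posteriors of one parameter from equally sized subsets. It shows that the rate $1/m$ of quantile averaging can be optimal over any range $K\le n^c$ with $c<1$ and $K\to\infty$. With $p=o(m)$ covariates, the threshold for error $o_p(n^{-1/2})$ in these models becomes $Kp=o(n^{1/2})$. To our knowledge, these are the first such bounds for arbitrary functions of exact marginal posteriors.

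The construction makes the number of degrees of freedom lost to nuisance parameters random, with a distribution that is almost invisible in the marginal posteriors. The analysis uses moment matching and its duality with polynomial approximation, techniques that we take from [11, 12].

## 2 Preliminaries

### 2.1 Subset Posteriors and Marginal Rules

Let the data $X$ consist of $n=Km$ independent and identically distributed observations, divided into subsets $X_1,\ldots,X_K$ of size $m$. The $j$th subset posterior of $\theta$ is proportional to the prior times the $K$th power of the likelihood of $X_j$. For a coordinate $\xi$ of $\theta$, write $\Pi_m(\xi\mid X_j)$ for its marginal, and $\Pi_n$ for the marginal posterior of $\xi$ given $X$. Quantile averaging returns the distribution $\overline\Pi_n$, and error is measured by $W_2$, where

$$
\overline\Pi_n^{-1}(u)=\frac1K\sum_{j=1}^K\Pi_m^{-1}(u\mid X_j),\qquad W_2^2(F,G)=\int_0^1\{F^{-1}(u)-G^{-1}(u)\}^2\,du .
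$$

A *marginal rule* is a measurable function of the $K$ distributions $\Pi_m(\xi\mid X_j)$ and of independent random numbers. It may depend on $m$, $K$, the model and the prior. Its output may be a number, an interval or a distribution.

The normalized geometric mean of the *joint* subset posterior densities is the overall posterior density. Any obstruction for marginal rules is therefore caused by marginalization.

### 2.2 A Model with Hidden Degrees of Freedom

Fix positive integers $r$ and $p$. An observation consists of a covariate $z\in\mathbb R^p$ with known law, positive responses $y_1,\ldots,y_r$, and responses $u_1,\ldots,u_r\in\mathbb C\cong\mathbb R^2$. The parameter is $\theta=(\xi,\lambda,\mu)$, with $\xi>0$, $\lambda_k>0$ and $\mu_k\in\mathbb C^p$ for $k=1,\ldots,r$. Given $z$, the responses have density

$$
\prod_{k=1}^r\frac{\xi^2}{\pi}(1+\lambda_ky_k)\exp\{-\xi y_k-\alpha_k|u_k-z^\top\mu_k|^2\},\qquad \alpha_k=\xi+\lambda_k . \tag{1}
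$$

Thus $u_k$ follows a normal linear model, and $y_k$ independently follows a two-component gamma mixture of Lindley type. The parameter has real dimension $1+r+2rp$.

Let $\mathrm{Ga}(a,b)$ be the gamma distribution with shape $a$ and rate $b$. Under the prior, $\xi\sim\mathrm{Ga}(2,1)$ and $\lambda_k\sim\mathrm{Ga}(1,1)$ are independent. Given these, the $\mu_k$ are independent with conjugate densities $(\alpha_k/\pi)^p\exp(-\alpha_k\|\mu_k\|^2)$. Put

$$
N=2rm,\qquad A=2rn+2,\qquad w_k=\lambda_k/\alpha_k,\qquad \sigma_l=\sum_{k=1}^r\alpha_k^{-l}.
$$

In subset $j$, let $Z_j$ be the design matrix and $\hat\mu_{jk}$ the least squares estimates. Let $S_j$ be the sum of all its $y$ responses and its $r$ residual sums of squares.

**Proposition 1.** *If $Z_j$ has rank $p<m$ almost surely, then $\Pi_m(\xi\mid X_j)=\mathrm{Ga}(A,KV_j)$, where*

$$
V_j=S_j+\frac{1+Q_j}{K},\qquad Q_j=\sum_{k=1}^r\hat\mu_{jk}^*\{I+(KZ_j^\top Z_j)^{-1}\}^{-1}\hat\mu_{jk}.
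$$

*Under $P_\theta$, the variables $S_j$ and $Q_j$ are independent, and*

$$
E e^{-sS_j}=(1+s/\xi)^{-N}\prod_{k=1}^r(1+s/\alpha_k)^p . \tag{2}
$$

Since $1+s/\alpha_k=w_k+(1-w_k)(1+s/\xi)$, the law of $S_j$ is a mixture of distributions $\mathrm{Ga}(N-L,\xi)$. The lost shape $L$ is a sum of independent $\mathrm{Binomial}(p,1-w_k)$ variables. Correcting the bias requires knowing the mean of $L$, but a change in that mean can be offset almost perfectly by a small change in $\xi$.

## 3 Main Results

Limits are taken as $n\to\infty$ with $r$ fixed. The quantities $m,K,p,\mu$ and the covariate law may vary with $n$.

**Assumption 1.** For each sample size of at least $2p+3$, the design matrix $Z$ has rank $p$ almost surely, and $E[\{\operatorname{tr}(Z^\top Z)^{-1}\}^2]\le1$.

**Assumption 2.** $K\ge2$, $Kp\to\infty$, $m/p\to\infty$, and the true $\|\mu\|$ is bounded.

Assumption 1 holds for $p=1$ and $z\equiv1$. It also holds for $z\sim\mathcal N(0,I_p)$ by Minkowski's inequality, since the diagonal entries of $(Z^\top Z)^{-1}$ are reciprocal chi-squared variables with at least $p+4$ degrees of freedom. Define

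$$
\rho_n=\frac pm\min\left[1,\left\{\frac{(m/p)^{r+1}}{Kp}\right\}^{1/2}\right].
$$

**Theorem 1.** *Consider model (1) under Assumptions 1 and 2.*

*(i) Let $t_n$ be the mean of $\Pi_n$, its quantile at a fixed level in $(0,1)$, or the true value of $\xi$. Draw the true $(\xi,\lambda)$ from any fixed absolutely continuous distribution. Then every sequence of marginal rules $\hat t_n$ satisfies*

$$
\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ P(|\hat t_n-t_n|\le\epsilon\rho_n)=0 .
$$

*The same holds for the error $W_2(\widehat\Pi_n,\Pi_n)$ of any marginal rule $\widehat\Pi_n$. If $p$ is fixed, the whole of $\theta$ may be drawn from a fixed absolutely continuous distribution, such as the prior.*

*(ii) For every $(\xi,\lambda)$, we have $W_2(\overline\Pi_n,\Pi_n)=O_p(p/m)$, and the quantiles at each fixed level differ by $O_p(p/m)$.*

The two parts match whenever $Kp\le(m/p)^{r+1}$. For $p=1$ this is the range $K\le n^{(r+1)/(r+2)}$. Hence, for every $c<1$, one fixed model makes quantile averaging rate optimal throughout $K\le n^c$. The failure is not confined to special parameters. By part (i), a given rule has error $o_p(\rho_n)$ only on a Lebesgue null set of values $(\xi,\lambda)$.

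The threshold for accurate intervals needs no upper restriction on $K$ beyond Assumption 2, because

$$
n^{1/2}\rho_n=\min\{Kp/n^{1/2},\,(m/p)^{r/2}\}.
$$

Thus error $o_p(n^{-1/2})$ is attainable on a set of positive measure if and only if $Kp=o(n^{1/2})$. This already holds in the four-parameter model with $r=p=1$. If $Kp/n^{1/2}\to\infty$, every interval of length $O_p(n^{-1/2})$ produced by a marginal rule has coverage tending to zero, averaged as in part (i). To see this, apply part (i) to its midpoint.

Although the rate cannot be improved in the matching range, the constant can. Say that a sequence of marginal rules *guarantees* $c$ if

$$
P_\theta\{W_2(\widehat\Pi_n,\Pi_n)>c\,\xi/m\}\to0
$$

uniformly on compact sets of $\theta$. Let $c^*(r)$ be the infimum of the constants guaranteed by marginal rules. Let $\bar c(r)$ be the infimum of those guaranteed by quantile averaging.

**Theorem 2.** *In model (1), let $p=1$ and $z\equiv1$. Suppose that $K/m^q\to\infty$ and $K/m^{q+1}\to0$ for an integer $q\ge1$. Then*

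$$
\bar c(r)=\frac{r+1}{2r},\qquad c^*(r)\le\frac1{4q^2},\qquad \lim_{r\to\infty}c^*(r)=\frac1{4q^2}.
$$

The largest possible gain $\bar c(r)/c^*(r)$ therefore tends to $2q^2$, the constant in Markov's inequality for derivatives of polynomials on $[0,1]$. The marginal posteriors reveal the power sums $\sum_k w_k^l$ for $2\le l\le q$, whereas the bias depends on $\sum_k w_k$. The rule that achieves the upper bound approximates this missing sum by a Chebyshev combination of the others.

Model (1) does not meet the global Hessian bound in Assumption 4 of [1]. The next theorem shows that imposing that bound does not remove the obstruction for rules based on independent draws. The assumptions of [1] are recalled in Appendix B.

**Theorem 3.** *(i) In any model with a convex parameter space satisfying Assumptions 1–7 of [1], as $m\to\infty$,*

$$
W_2(\overline\Pi_n,\Pi_n)=O_p(m^{-1})+o_p(n^{-1/2}).
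$$

*(ii) For every $r$, there is a model with a prior on a compact convex subset of $\mathbb R^{3r+1}$, satisfying those assumptions at every interior point, with the following property. Let $K\to\infty$, $K\le m^{r+1}$ and $\log T=o(n)$, and draw $\theta$ from the prior. Every $\widehat\Pi_n$ computed from $T$ independent draws of $\xi$ from each subset posterior satisfies*

$$
\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ P\{W_2(\widehat\Pi_n,\Pi_n)\le\epsilon/m\}=0 .
$$

Part (i) combines [1] with the standard bias calculation, as in [2], and is included for comparison. When $K\ge m$ its bound is $O_p(1/m)$, the order of the lower bound in part (ii). In particular, the unbiasedness condition in [1] cannot be dropped by changing how independent draws of $\xi$ are combined.

## 4 Conclusion

In the models constructed here, the error of quantile averaging reflects information lost in marginalization. The same proof applies if the machines report profile likelihoods of $\xi$ instead of posteriors. These are proportional to $\xi^Ne^{-\xi S_j}$, so one replaces $V_j$ by $S_j$ throughout.

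The lower bounds concern one parameter and equal subset sizes. They do not cover reports that include nuisance parameters. Nor do they cover unequal sizes: since $ES_j=2rm/\xi-p\sigma_1$, two values of $m$ separate the two unknowns, as in the jackknife. Our model also depends on the exponent $c$ in $K\le n^c$. We leave open whether one regular model can force error of order $1/m$ for every growth rate of $K$.

# Appendix

Section A proves Proposition 1 and Theorems 1 and 2. Section B proves Theorem 3.

## A Proofs of Theorem 1 and Theorem 2

Write $M=m/p$, $J=Kp$, $\nu=2rM$ and $\eta_n=M\rho_n$. Under Assumption 2, $\eta_n\le1$ and $J^{1/2}\eta_n\to\infty$. Constants $C$ and stochastic bounds are uniform for $(\xi,\lambda)$ in compact subsets of $(0,\infty)^{r+1}$ and bounded $\|\mu\|$.

### A.1 Technical Lemmas

**Proof of Proposition 1.** Let $u_{jk}$ be the vector of the $k$th complex responses in subset $j$, with residual sum of squares $\mathrm{RSS}_{jk}$. In the subset posterior, $\mu_k$ appears through

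$$
\alpha_k^p\exp\{-\alpha_k(K\|u_{jk}-Z_j\mu_k\|^2+\|\mu_k\|^2)\}.
$$

The quadratic has minimum $K\,\mathrm{RSS}_{jk}+Q_{jk}$, where $Q_{jk}$ is the $k$th summand of $Q_j$. Integration over $\mathbb C^p$ cancels $\alpha_k^p$ and leaves $\exp\{-(\xi+\lambda_k)(K\,\mathrm{RSS}_{jk}+Q_{jk})\}$, up to a factor free of parameters. The posterior density of $(\xi,\lambda)$ is therefore $\xi^{A-1}e^{-\xi KV_j}$ times a function of $\lambda$.

Given $Z_j$, the variables $\mathrm{RSS}_{jk}\sim\mathrm{Ga}(m-p,\alpha_k)$ are independent of each other and of the least squares estimates. Their laws do not involve $Z_j$, and the $y$ responses are independent of the regressions. Hence $S_j$ and $Q_j$ are independent. Finally, $Ee^{-sy_k}=(1+s/\xi)^{-2}(1+s/\alpha_k)$, and multiplying the transforms gives (2). ∎

By (2), the $l$th cumulant of $S_j$ is

$$
(l-1)!\,(N\xi^{-l}-p\sigma_l). \tag{A.1}
$$

Write $\hat\mu_{jk}=\mu_k+\alpha_k^{-1/2}e_{jk}$. Given $Z_j$, the vector $e_{jk}$ is centered complex normal with covariance $(Z_j^\top Z_j)^{-1}$. Assumption 1 gives $E\|e_{jk}\|^4\le2$. The matrix in $Q_j$ has norm at most one, so $EQ_j^2\le C$.

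**Lemma 1.** *We have $\Pi_n=\mathrm{Ga}(A,B)$, where*

$$
B=\sum_{j=1}^KV_j+(K-1)p\sigma_1+O_p(J^{1/2}).
$$

*Both $B/A$ and $\sum_jV_j/A$ converge in probability to $1/\xi$.*

**Proof.** Apply Proposition 1 to a single subset of size $n$. It gives $B=S+1+Q$, with $Q=O_p(1)$. Also $\sum_j(V_j-S_j)=O_p(1)$.

The difference $S-\sum_jS_j$ compares pooled regressions with separate regressions in each subset. For each $k$ it contributes the squared norm of a projection of the errors, of complex rank $(K-1)p$. It is therefore a sum of independent $\mathrm{Ga}\{(K-1)p,\alpha_k\}$ variables, with mean $(K-1)p\sigma_1$ and variance $O(J)$. The limits follow from (A.1) and $p/m\to0$. ∎

**Lemma 2.** *Fix $q\ge1$ and $h_0>0$. Consider two parameters with the same $\mu$, and with $(\xi,\lambda)$ and $(\xi',\lambda')$ in a fixed compact set. Suppose that $h=\nu|\xi-\xi'|+\|\lambda-\lambda'\|\le h_0$ and*

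$$
\nu\xi^{-l}-\sigma_l=\nu(\xi')^{-l}-\sigma_l'\qquad(l=1,\ldots,q). \tag{A.2}
$$

*For all large $n$, the total variation distance between the two laws of $(V_1,\ldots,V_K)$ is at most*

$$
Ch\{(J/M^{q+1})^{1/2}+K^{-1/2}\}.
$$

**Proof.** We use the squared Hellinger distance $H^2(f,g)=\int(f^{1/2}-g^{1/2})^2$. It is jointly convex and subadditive over products, and $H$ bounds total variation.

*Step 1: Compare the laws of $S_j$.* By (2), $S_j$ is distributed as a sum of $p$ independent variables with Laplace transform

$$
(1+s/\xi)^{-\nu}\prod_k\{w_k+(1-w_k)(1+s/\xi)\}.
$$

Their density $f$ is a mixture of $\mathrm{Ga}(\nu-i,\xi)$ densities, $0\le i\le r$. Put $b=\nu-r$, and let $g$ be the $\mathrm{Ga}(b,\xi)$ density. Then $f\ge g\prod_k(1-w_k)\ge g/C$.

Let $\tilde f$ be the density corresponding to the second parameter. For large $n$ we have $b\ge3$ and $|1-\xi/\xi'|\le1/2$. In particular $2\xi'>\xi$, so $f/g$ and $\tilde f/g$ belong to $L_2(g)$.

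The Laguerre polynomials $L_l=L_l^{(b-1)}$ form a complete orthogonal system for $\mathrm{Ga}(b,1)$ [13, Chapter V]. Their squared norms are $b(b+1)\cdots(b+l-1)/l!$, and

$$
\sum_{l\ge0}L_l(x)\zeta^l=(1-\zeta)^{-b}\exp\{-x\zeta/(1-\zeta)\}.
$$

The series converges in $L_2$ for $|\zeta|<1$. Let $c_l$ and $\tilde c_l$ be the expectations of $L_l(\xi x)$ under $f$ and $\tilde f$. Substituting $s=\xi\zeta/(1-\zeta)$ in the two Laplace transforms gives

$$
\sum_lc_l\zeta^l=\prod_k\{1-(1-\xi/\alpha_k)\zeta\},
$$

$$
\sum_l\tilde c_l\zeta^l=\{1-(1-\xi/\xi')\zeta\}^{-\nu}\prod_k\{1-(1-\xi/\alpha_k')\zeta\}.
$$

Both functions are analytic on a neighborhood of the closed unit disc. They differ by at most $Ch$ on that disc, since $\nu|1-\xi/\xi'|\le Ch$ and $h\le h_0$. Parseval's identity on the circle gives $\sum_l(c_l-\tilde c_l)^2\le Ch^2$.

Condition (A.2) says that $f$ and $\tilde f$ share their first $q$ cumulants. Hence $c_l=\tilde c_l$ for $l\le q$. The Laguerre norms increase with $l$, so

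$$
H^2(f,\tilde f)\le C\int\frac{(f-\tilde f)^2}{g}
=C\sum_{l>q}\frac{l!\,(c_l-\tilde c_l)^2}{b(b+1)\cdots(b+l-1)}\le\frac{Ch^2}{M^{q+1}} .
$$

The vector $(S_1,\ldots,S_K)$ is distributed as a function of $J$ such variables. Changing its law, while fixing the law of the independent $Q_j$, costs at most $Ch(J/M^{q+1})^{1/2}$ in total variation.

*Step 2: Compare the laws of $Q_j$.* Couple $Q_j$ and $Q_j'$ using the same $Z_j$ and $e_{jk}$. Then

$$
|Q_j-Q_j'|\le Ch\sum_k\|e_{jk}\|(1+\|e_{jk}\|),\qquad E(Q_j-Q_j')^2\le Ch^2 .
$$

For $a\ge3$, the location Fisher information of $\mathrm{Ga}(a,\xi)$ is $\xi^2/(a-2)$. Translating this law by $x$ therefore moves it by at most $Cx^2$ in $H^2$. By convexity, the same holds for the mixture $S_j$.

Conditioning on the coupled variables and using subadditivity, we find that changing the laws of all the $Q_j$ costs at most $CK^{-2}\sum_jE(Q_j-Q_j')^2\le Ch^2/K$ in $H^2$. The triangle inequality completes the proof. ∎

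**Lemma 3.** *Draw $(\xi,\lambda)$ from a fixed absolutely continuous distribution. If $\phi$ is either $\sigma_1$ or $\nu\xi$, every sequence of marginal rules $\hat\phi$ satisfies*

$$
\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}P(|\hat\phi-\phi|\le\epsilon\eta_n)=0 .
$$

**Proof.** Near any point with distinct $\lambda_k$, the variables $x=(\xi,\sigma_1,\ldots,\sigma_r)$ are smooth coordinates, by the Vandermonde determinant. Take concentric balls $U_1\subset U_2\subset U_3$ about the point, with distinct radii and with closures inside this chart. Define

$$
\Psi_h(x)=\Big(\xi+h/\nu,\ \big[\sigma_l+\nu\{(\xi+h/\nu)^{-l}-\xi^{-l}\}\big]_{l=1}^r\Big).
$$

This map has inverse $\Psi_{-h}$ and Jacobian determinant one, and it moves points by at most $C|h|$. For small $\delta$ and $0\le h\le\delta\eta_n$, we therefore have $U_1\subset\Psi_h(U_2)\subset U_3$.

For $x\in U_2$, the points $x$ and $\Psi_h(x)$ satisfy (A.2) with $q=r$. By Proposition 1 and Lemma 2, the corresponding laws of $\hat\phi$ are within $C\delta$ in total variation. Put $G(x)=P_x\{|\hat\phi-\phi(x)|\le\epsilon\eta_n\}$. Then

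$$
G(\Psi_hx)\le P_x\{|\hat\phi-\phi(\Psi_hx)|\le\epsilon\eta_n\}+C\delta .
$$

The derivative of $h\mapsto\phi(\Psi_hx)$ is either $-(\xi+h/\nu)^{-2}$ or $1$. For each value of $\hat\phi$, the event on the right therefore holds on a set of $h$ of length at most $C\epsilon\eta_n$. Average over $h\in[0,\delta\eta_n]$ and integrate over $U_2$. Since $\Psi_h$ preserves volume,

$$
\int_{U_1}G(x)\,dx\le C(\epsilon/\delta+\delta).
$$

Taking $\delta=\epsilon^{1/2}$ gives the bound $C\epsilon^{1/2}$ for all large $n$.

Countably many such neighborhoods cover almost every $(\xi,\lambda)$. Outside a set of arbitrarily small probability, the given distribution is carried by finitely many of them and has bounded density in their coordinates. The result follows. ∎

### A.2 Proof of Theorem 1

**Proof of Theorem 1(i).** For $t_n=\xi$, apply Lemma 3 to $\nu\hat t_n$, noting that $\nu\rho_n=2r\eta_n$.

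In the other cases $t_n=a_n/B$, where $a_n$ is the mean or the specified quantile of $\mathrm{Ga}(A,1)$. Thus $a_n/(2rn)\to1$, and $t_n\to\xi$ in probability. Define the marginal rule

$$
\hat\sigma=\frac{a_n/\hat t_n-\sum_jV_j}{(K-1)p},
$$

with $\hat\sigma=0$ if $\hat t_n=0$. By Lemma 1, on any event where $|\hat t_n-t_n|\le C/M$,

$$
|\hat\sigma-\sigma_1|\le\frac{2rMK}{(K-1)\xi^2}\{1+o_p(1)\}\,|\hat t_n-t_n|+O_p(J^{-1/2}). \tag{A.3}
$$

Recall that $J^{-1/2}=o(\eta_n)$. By dominated convergence over $(\xi,\lambda)$,

$$
P(|\hat t_n-t_n|\le\epsilon\rho_n)\le P(\xi<\epsilon^{1/4})+P(|\hat\sigma-\sigma_1|\le5r\epsilon^{1/2}\eta_n)+o(1).
$$

Lemma 3 now proves the claim. The $W_2$ statement follows because $W_2$ bounds the difference of means. For fixed $p$ and random $\mu$, condition on $\mu$, then use the reverse Fatou lemma in $n$ and dominated convergence in $\epsilon$. ∎

**Proof of Theorem 1(ii).** All subset posteriors have shape $A$. Hence $\overline\Pi_n=\mathrm{Ga}(A,\bar B)$, with $1/\bar B=K^{-2}\sum_jV_j^{-1}$. For any positive rates,

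$$
W_2\{\mathrm{Ga}(A,B_1),\mathrm{Ga}(A,B_2)\}=\{A(A+1)\}^{1/2}\,|B_1^{-1}-B_2^{-1}|. \tag{A.4}
$$

For a fixed quantile, the prefactor is replaced by $a_n\sim A$.

Put $v=ES_1\sim N/\xi$ and $\bar V=K^{-1}\sum_jV_j$. The identity $x^{-1}=v^{-1}-(x-v)/v^2+(x-v)^2/(v^2x)$ gives

$$
\frac1{\bar B}-\frac1B=\frac{\Delta_n}{Kv^2}+\frac{B-K\bar V}{K\bar VB},\qquad
\Delta_n=\frac1K\sum_j\frac{(V_j-v)^2}{V_j}-\frac{(\bar V-v)^2}{\bar V}. \tag{A.5}
$$

Jensen's inequality gives $\Delta_n\ge0$. We have $E(S_1-v)^4=O(N^2)$ by (A.1), and $ES_1^{-2}=O(N^{-2})$ by the gamma mixture representation. Since $V_1\ge S_1$ and $Q_1$ is independent of $S_1$, the Cauchy–Schwarz inequality gives $E\{(V_1-v)^2/V_1\}\le C$. Thus $\Delta_n=O_p(1)$.

Lemma 1 gives $B-K\bar V=O_p(Kp)$, with $B$ and $K\bar V$ both of order $n$. Substituting (A.5) into (A.4) yields $O_p(p/m)$. ∎

### A.3 Proof of Theorem 2

Here $\nu=N$ and $J=K$. The variables $Q_1$, $(V_1-v)/m^{1/2}$ and $m/V_1$ have bounded moments of each fixed order for large $n$.

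*Step 1: The constant for averaging.* By (A.1), $(V_1-v)^2/V_1$ converges in law to $\chi_1^2/\xi$, and its second moment is bounded. Chebyshev's inequality shows that the first term of $\Delta_n$ tends to $1/\xi$ in probability. The second term is $O_p(1/K)$. By Lemma 1, (A.4) and (A.5),

$$
\frac m\xi W_2(\overline\Pi_n,\Pi_n)\to\frac{1+\xi\sigma_1}{2r}=\frac{1+\sum_k(1-w_k)}{2r}.
$$

The argument also holds along convergent parameter sequences, so the convergence is uniform on compact sets. The supremum of the limit is $(r+1)/(2r)$.

*Step 2: A better rule.* Put $\gamma_l=N\xi^{-l}-\sigma_l$. Let $\hat\gamma_l$ be the $l$th cumulant of the empirical distribution of the $V_j$, divided by $(l-1)!$, and set $\hat\gamma_0=N-r$. The independent term $(1+Q_j)/K$ changes each population cumulant by $O(1/K)$. The moment bounds therefore give

$$
\hat\gamma_l-\gamma_l=O_p(m^{l/2}K^{-1/2})=o_p(1)\qquad(1\le l\le q).
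$$

In particular, $\tilde\xi=N/\hat\gamma_1=\xi+O_p(1/m)$. For $2\le l\le q$,

$$
-\sum_{i=0}^l\binom li(-\tilde\xi)^i\hat\gamma_i=\sum_k(1-\tilde\xi/\alpha_k)^l-N(1-\tilde\xi/\xi)^l+o_p(1)\to\sum_kw_k^l .
$$

Let $\mathcal T_q$ be the Chebyshev polynomial, defined by $\mathcal T_q(\cos x)=\cos qx$. Since $\mathcal T_q'(1)=q^2$, the polynomial

$$
F(w)=w+\frac{\mathcal T_q(1-2w)}{2q^2}
$$

has no linear term. Its degree is at most $q$, and $|F(w)-w|\le1/(2q^2)$ on $[0,1]$. The preceding statistics thus give a consistent estimator $\widehat F$ of $\sum_kF(w_k)$.

Report $\widehat\Pi_n=\mathrm{Ga}(A,\widehat B)$, where $\widehat B=\max\{1,\ \sum_jV_j+K(r-\widehat F)/\tilde\xi\}$. By Lemma 1 and (A.4),

$$
\frac m\xi W_2(\widehat\Pi_n,\Pi_n)\to\frac1{2r}\Big|\sum_k\{F(w_k)-w_k\}\Big|\le\frac1{4q^2}
$$

in probability, uniformly on compact sets.

*Step 3: Extremal moments.* Put $x_i=\{1-\cos(i\pi/q)\}/2$ for $0\le i\le q$. Differentiating the Lagrange interpolation formula gives weights $\omega_i$, of sign $(-1)^{i+1}$, such that $f'(0)=\sum_i\omega_if(x_i)$ for all polynomials of degree at most $q$.

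Taking $f=1$ and $f(w)=\mathcal T_q(1-2w)$ gives $\sum_i\omega_i=0$ and $\sum_i|\omega_i|=2q^2$. The negative and positive parts of $q^{-2}\sum_i\omega_i\delta_{x_i}$ are therefore probability measures. Their moments of orders $2,\ldots,q$ agree, and the second has mean larger by $1/q^2$.

Fix $\epsilon\in(0,1)$ and multiply all atoms by $1-\epsilon$. Write $r=r_0+qL_0$, with $L_0$ to be chosen. Round the masses to multiples of $1/r_0$, keeping total mass one, and move any atom at zero to $1/(2r_0)$. This gives two vectors in $(0,1)^{r_0}$ whose power sums are within $q+2$ of $r_0$ times the corresponding moments.

Append to the first vector $L_0$ copies of a fixed point of $(0,1)^q$ with distinct coordinates. Append to the second $L_0$ copies of a nearby point. The first $q$ power sums are local coordinates there. Hence, for a large $L_0$ depending only on $q$, the nearby point can be chosen to cancel the rounding errors. For all large $r$ we obtain $w,w'\in(0,1)^r$ such that

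$$
\sum_k(w_k'-w_k)=D:=\frac{r_0(1-\epsilon)}{q^2},\qquad \sum_k(w_k')^l=\sum_kw_k^l\quad(2\le l\le q),
$$

and $w'$ has at least $q$ distinct coordinates.

*Step 4: Two indistinguishable parameters.* By the inverse function theorem, perturbing these $q$ coordinates gives $w'(n)\to w'$ with

$$
\sum_kw_k'(n)^l-\sum_kw_k^l=N(D/N)^l\qquad(1\le l\le q).
$$

Take $\mu=0$, and define two parameters by

$$
\xi=1,\quad 1/\alpha_k=1-w_k;\qquad 1/\xi'=1-D/N,\quad 1/\alpha_k'=1-w_k'(n).
$$

They lie in a fixed compact set for large $n$, and $N|\xi-\xi'|$ is bounded. The quantity $Nf(1/\xi)-\sum_kf(1/\alpha_k)$ agrees at the two parameters for $f(x)=(1-x)^l$, $0\le l\le q$. This implies (A.2). By Lemma 2 and $K=o(m^{q+1})$, the total variation distance between the two laws of $(V_1,\ldots,V_K)$ tends to zero. On the other hand, $\sigma_1-\sigma_1'=D$.

Suppose that a rule guarantees $c$. Apply (A.3) to the mean of its output. This gives one statistic that estimates $\sigma_1$ within $2rc+o_p(1)$ under both parameters. Since their total variation distance vanishes, $D\le4rc$. Hence

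$$
c^*(r)\ge\frac{(r-qL_0)(1-\epsilon)}{4q^2r}.
$$

Let $r\to\infty$ and then $\epsilon\downarrow0$. ∎

## B Results under the Assumptions of Li, Srivastava and Dunson

Let $\ell_j$ be the log-likelihood of subset $j$, with maximizer $\hat\theta_j$, and let $\theta_0\in\Theta$ be the true parameter. Assumptions 1–7 of [1] require the following.

1. The data are independent and identically distributed, the dimension is fixed, and $\theta_0$ is identifiable and interior.
2. The support does not depend on $\theta$.
3. The score has mean zero. Near $\theta_0$, the first three log-density derivatives have an envelope with a finite fourth moment.
4. The information identity holds. For large $m$, the eigenvalues of $-\nabla^2\ell_1/m$ lie between positive constants, for all $\theta\in\Theta$ and all data.
5. Outside any neighborhood of $\theta_0$, $\{\ell_1(\theta)-\ell_1(\theta_0)\}/m$ is uniformly below a negative constant, with probability tending to one.
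6. The prior density is continuous, bounded and positive at $\theta_0$, and has a finite second moment.
7. The subset posterior expectation of $n\|\theta-\hat\theta_1\|^2$ is uniformly integrable over large $m$ and all $K$.

Let $\bar\xi$ be the average subset maximum likelihood estimate of $\xi$, and $\hat\xi$ the overall estimate. Under these assumptions, Theorem 1(i) of [1] states that $\overline\Pi_n$ and $\Pi_n$ are within $o_p(n^{-1/2})$ in $W_2$ of normal laws with a common variance and respective means $\bar\xi$ and $\hat\xi$.

**Proof of Theorem 3(i).** It suffices to show that $\bar\xi-\hat\xi=O_p(1/m)$. Let $I_0$ be the Fisher information, and put

$$
s_j=\nabla\ell_j(\theta_0)/m,\qquad R_j=\hat\theta_j-\theta_0-I_0^{-1}s_j .
$$

Strong concavity gives $\|\hat\theta_j-\theta_0\|\le C\|s_j\|$. If $\|s_j\|$ is below a small constant, expanding the score equation gives

$$
\|R_j\|\le C\|\nabla^2\ell_j(\theta_0)/m+I_0\|\,\|s_j\|+C(1+\bar M_j)\|s_j\|^2,
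$$

where $\bar M_j$ is the subset average of the envelope. Otherwise $\|R_j\|\le C\|s_j\|\le C\|s_j\|^2$, so the same bound holds.

The fourth moment assumption and the Cauchy–Schwarz inequality give $E\|R_j\|=O(1/m)$. The remainder for the full sample is likewise $O_p(1/n)$. The linear terms cancel in $\bar\xi-\hat\xi$, which proves the claim. ∎

**Proof of Theorem 3(ii).** Take $p=1$ and $z\equiv1$ in (1), and add independent responses $o_k\sim\mathcal N(\lambda_k,1)$ to each observation. Their likelihood involves only $\lambda$, so Proposition 1 and Theorem 1 are unchanged. Call this the unrestricted model. Use the coordinates $(\xi,\lambda,\beta)$, where $\beta_k=\alpha_k\mu_k$. The compact model is obtained by conditioning the prior on

$$
\Theta=\{1\le\xi\le2,\ \ 1\le\lambda_k\le2,\ \ |\beta_k|\le1\ \ (k=1,\ldots,r)\}.
$$

*Step 1: Verify the assumptions.* The negative Hessian of one log-density is the quadratic form

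$$
\frac{2r}{\xi^2}(d\xi)^2+\sum_k\left[\left\{1+\frac{y_k^2}{(1+\lambda_ky_k)^2}\right\}(d\lambda_k)^2+\frac2{\alpha_k}|d\beta_k-\mu_k(d\xi+d\lambda_k)|^2\right].
$$

It is positive definite throughout the unrestricted space. On $\Theta$, its eigenvalues lie in a fixed interval $[c_1,C_1]\subset(0,\infty)$ for all data.

On $\Theta$, the first three derivatives have the envelope $C\{1+\sum_k(y_k+|u_k|^2+|o_k|)\}$, which has all moments. The exponential tails justify differentiation under the integral. The prior density is continuous and positive on $\Theta$. These facts give conditions 1–4 and 6. Condition 5 follows from Step 2 below.

For condition 7, first take a uniform prior on $\Theta$. By convexity, the vector field $(\theta-\hat\theta_1)e^{K\ell_1(\theta)}$ has nonnegative outward flux. The divergence theorem and strong concavity give

$$
0\le3r+1+K\,E\{(\theta-\hat\theta_1)^\top\nabla\ell_1(\theta)\}\le3r+1-c_1n\,E\|\theta-\hat\theta_1\|^2,
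$$

where $E$ is the subset posterior expectation. Restoring the prior multiplies the resulting bound by at most the ratio of its maximum to its minimum on $\Theta$. The variable in condition 7 is therefore bounded.

*Step 2: Compare the two models.* Fix an interior $\theta_0$ and a closed ball about it, of radius $\delta$, contained in $\Theta$. The score has all moments and $K\le m^{r+1}$, so $\max_j\|s_j\|=o_p(1)$. With probability tending to one, for every $j$ and every $\theta$ on the boundary of this ball,

$$
\{\ell_j(\theta)-\ell_j(\theta_0)\}/m\le-2c_2,\qquad c_2=c_1\delta^2/8 .
$$

Concavity extends this inequality to the exterior of the ball in the unrestricted space. On a sufficiently small fixed ball about $\theta_0$, the same quantity is at least $-c_2$. Both bounds also hold for the average over $j$.

The prior mean of $\xi$ is finite. Therefore the integral of $1+\xi$ outside $\Theta$ is at most $Ce^{-c_2n}$ under every unrestricted subset posterior, and under the unrestricted overall posterior.

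The posteriors of the compact model are these posteriors conditioned on $\Theta$. All $KT$ draws can thus be coupled across the two models, with failure probability at most $o(1)+CKTe^{-c_2n}=o(1)$. The two overall posterior means of $\xi$ differ by $O_p(e^{-c_2n})$.

Apply the given rule to draws from the unrestricted marginal posteriors, and let $\hat t_n$ be the mean of its output. This is a marginal rule for the unrestricted model. If $t_n$ is the overall posterior mean in that model, dominated convergence over $\theta_0$ gives

$$
P\{W_2(\widehat\Pi_n,\Pi_n)\le\epsilon/m\}\le P(|\hat t_n-t_n|\le2\epsilon/m)+o(1),
$$

where the left side refers to the compact model. Since $\rho_n=1/m$, Theorem 1(i) completes the proof. ∎
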